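\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}

\title{\bf A Short Proof that Decentralized Pricing Computes\\
Competitive Equilibria in Electricity Markets with Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miehling and Teneketzis proposed a pricing process that leads generation,
distribution and transmission companies to a welfare-maximizing competitive
equilibrium, even though line losses make the welfare problem nonconvex. We give
a short, self-contained proof of their theorem. It rests on one identity with two
nonnegative terms. The first term makes the prices converge and the second makes
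the allocations converge. The market then clears because a lasting imbalance
would drive some price to infinity. The dual function is never differentiated.
The printed statement needs three repairs, and we show that each is necessary.
\end{abstract}

\section{INTRODUCTION}

In a deregulated electricity market, the data needed for an efficient dispatch
are scattered among generation companies (GenCos), distribution companies
(DistCos) and transmission companies (TransCos). Miehling and Teneketzis
\cite{MT} let a market operator (MO) post a price at each bus, collect the
companies' responses, and adjust the prices according to the imbalance. Their
main result \cite[Thm.~1]{MT} is that this process reaches a competitive
equilibrium whose allocation globally maximizes social welfare.

Their proof starts from two Hessian lemmas, which rely on the theory of
irreducibly diagonally dominant matrices. It then invokes the convergence theorem
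for the alternating direction method of multipliers (ADMM) \cite{Boyd}, a
differentiability theorem for dual functions, and a bound for gradient methods.
It ends with a saddle-point argument.

Parts of this chain have known shortcuts. Everett \cite{Everett} observed that a
feasible maximizer of a Lagrangian is optimal, which replaces the saddle-point
argument. Prices can be shown to converge by summing the changes in their squared
distance to a solution, an idea found in Uzawa \cite{Uzawa} and, in the form used
here, in Correa and Lemar\'echal \cite{CL}. We use both arguments and write them
out. What remains is to show that the limiting response clears the market. The
textbook route proves that the response is continuous in the price, deduces that
the dual function is differentiable, and sets its gradient to zero. The work
closest to ours is that of Zhu and Mart\'inez \cite{ZM} on nonconvex problems with
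a unique response at the limiting price; see also \cite{ACO}. They prove upper
semicontinuity of the response correspondence and then take weighted averages of
the dual iteration. Reading feasibility off the dual iteration also appears, for
averaged responses, in Larsson, Patriksson and Str\"omberg \cite{LPS}. Our
treatment of ADMM specializes the orthogonal decomposition of Spingarn
\cite{Spingarn} and of Rockafellar and Wets \cite{RW}.

This note makes two contributions. {\bf 1)} \emph{A shorter proof}: We keep the
term that the usual subgradient inequality discards. It bounds the distance from
the current allocation to the limiting one, so market clearing follows in a few
lines from the identity already used for the prices. Differentiability of the
dual, continuity theorems for maximizers, averaging, diagonal dominance and saddle
points all drop out. The tools are classical, and the saving lies in how they are
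combined. The only result we quote is the multiplier rule for linear constraints,
and it serves only for the TransCos' message exchange.
{\bf 2)} \emph{A precise statement}: The theorem is false if \cite{MT} is read to
the letter. The price update has a sign error, a solution of the dual problem is
used without being assumed, and the TransCos maximize their surplus jointly rather
than one at a time. We prove the theorem in the form that the argument of \cite{MT}
addresses, and show in Sections \ref{sec:conv} and \ref{sec:ex} that none of these
repairs can be omitted.

\section{ENERGY MARKET MODEL}

The model is that of \cite{MT}. There are $N$ buses and a set $\E$ of lines. Line
$\{n,m\}$ has susceptance $B_{nm}>0$, conductance $G_{nm}>0$ and limit $K_{nm}>0$,
all symmetric in $n$ and $m$. Bus $n$ has voltage angle $\theta_n$ and inelastic
demand $s_n\ge0$. We write $\theta_{nm}=\theta_n-\theta_m$.

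DistCo $i$ chooses elastic demands $e_n^i$ at its buses and obtains utilities
$u_n^i(e_n^i)$. GenCo $i$ chooses outputs $p_n^i$ at costs $c_n^i(p_n^i)$. Each of
these variables ranges over a compact interval, and we put $e_n=\sum_ie_n^i$ and
$p_n=\sum_ip_n^i$. The lines are partitioned into sets $\E^1,\dots,\E^T$, one for
each TransCo. The vector of angles at the endpoints of $\E^i$ is $\theta^i$.

\subsection{Model Assumptions}

\noindent{\bf Assumption 1} \emph{(convex DC approximation)}: The flow from $n$ to
$m$ is
\[
g(\theta_{nm})=B_{nm}\theta_{nm}+\tfrac12G_{nm}\theta_{nm}^2 .
\]

\noindent{\bf Assumption 2} \emph{(slack buses)}: Each TransCo has one slack bus,
where the angle is zero. Every bus lies on a line and is joined to some slack bus
by a path.\footnote{Connectivity is tacit in \cite{MT}, whose Lemma 1 uses it within
each TransCo's own region. Our paths may cross regions.}

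\medskip
\noindent{\bf Assumption 3} \emph{(strong convexity)}: The functions $c_n^i$ and
$-u_n^i$ are continuous and strongly convex.

\medskip
\noindent{\bf Assumption 4} \emph{(positive edge-wise sums of prices)}: Call
$\lambda\in\mathbb{R}^N$ \emph{admissible} if $\lambda_n+\lambda_m>0$ on every line.
The posted price vectors are admissible, and so is their limit if they have
one.\footnote{Both are required in \cite{MT}: the first in Section VI-A, the second
when Lemma 2 and Corollary 1 are applied at the limit in the proof of Theorem 1.}

\medskip
\noindent{\bf Assumption 5} \emph{(price-taking behavior)}: Companies treat posted
prices as fixed.

\section{MAXIMIZING SOCIAL WELFARE}

Let $\Theta^i$ be the set of vectors $\theta^i$ with entries in $[-\pi,\pi]$ that
vanish at the slack bus and satisfy
\[
g(\theta_{nm})\le K_{nm},\qquad g(\theta_{mn})\le K_{nm},\qquad
\underline\theta_{nm}\le\theta_{nm}\le\bar\theta_{nm}
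\qquad\text{for }\{n,m\}\in\E^i .
\]
Each constraint confines $\theta_{nm}$ to an interval, so $\Theta^i$ is a polytope.
Put $\Theta=\{\theta:\theta^i\in\Theta^i\text{ for all }i\}$. An allocation
$x=((e_n^i),(p_n^i),\theta)$ ranges over the product $X$ of the demand intervals,
the output intervals and $\Theta$. This set is compact and convex. Social welfare
and the excess demand at bus $n$ are
\[
J(x)=\sum_{i,n}u_n^i(e_n^i)-\sum_{i,n}c_n^i(p_n^i),\qquad
h_n(x)=f_n(\theta)+e_n+s_n-p_n,
\]
where $f_n(\theta)=\sum_{m:\{n,m\}\in\E}g(\theta_{nm})$. The welfare problem,
assumed feasible, is
\begin{equation}
\max\{J(x):x\in X,\ h(x)=0\}.\tag{P}
\end{equation}

\section{SURPLUSES \& COMPETITIVE EQUILIBRIA}

Define $\Lb(x,\lambda)=J(x)-\lambda^\top h(x)$ and
$\phi(\lambda)=\max_{x\in X}\Lb(x,\lambda)$. The dual problem is
\begin{equation}
\min\{\phi(\lambda):\lambda\in\mathbb{R}^N\}.\tag{D}
\end{equation}

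\subsection{Agent Surplus Functions}

A DistCo's surplus is its utility minus its payment for elastic and inelastic
demand. A GenCo's surplus is its revenue minus its cost. A line earns
$-\lambda_ng(\theta_{nm})-\lambda_mg(\theta_{mn})$, so TransCo $i$ has surplus
\begin{equation}\label{eq:psi}
\Psi^i(\theta^i,\lambda)=\sum_{\{n,m\}\in\E^i}
\Big[(\lambda_m-\lambda_n)B_{nm}\theta_{nm}
-\tfrac12(\lambda_n+\lambda_m)G_{nm}\theta_{nm}^2\Big].
\end{equation}
The surpluses of all companies add up to $\Lb(x,\lambda)$.

\subsection{Competitive Equilibria in Energy Markets}

\begin{definition}\label{def:ce}
A pair $(\hat x,\hat\lambda)\in X\times\mathbb{R}^N$ is a \emph{competitive
equilibrium} if
\begin{enumerate}
\item[(i)] $h(\hat x)=0$;
\item[(ii)] at the prices $\hat\lambda$, every DistCo and every GenCo maximizes its
own surplus, and $\hat\theta$ maximizes $\sum_i\Psi^i(\theta^i,\hat\lambda)$ over
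$\Theta$.
\end{enumerate}
\end{definition}

Since $X$ is a product, (ii) says exactly that $\hat x$ maximizes
$\Lb(\cdot,\hat\lambda)$ over $X$. Condition (i) meets every tolerance
$\varepsilon>0$ in \cite[Def.~1]{MT}.

The TransCos of \cite{MT} cooperate, and the joint maximum in (ii) is what they
compute. The printed definition asks instead that each $\hat\theta^i$ maximize
$\Psi^i$ over $\Theta^i$. Equilibria of that kind need not exist (Section
\ref{sec:ex}). Lemma \ref{lem:admm}(b) gives the statement about individual
TransCos that does hold.

As in \cite[Sec.~VI-A]{MT}, we take (D) to have a solution. This excludes no market
that has an equilibrium, because an equilibrium satisfies
$\phi(\hat\lambda)=J(\hat x)=\Lb(\hat x,\lambda)\le\phi(\lambda)$ for every
$\lambda$.

\section{SOLUTION METHODOLOGY}

The \emph{pricing process} alternates a price response with a price update.

\subsection{Price Response}

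\begin{lemma}\label{lem:growth}
If $\lambda$ is admissible, then $\Lb(\cdot,\lambda)$ has a unique maximizer
$x(\lambda)$ on $X$, and there is $\mu=\mu(\lambda)>0$ such that
\[
\phi(\lambda)-\Lb(x,\lambda)\ge\mu\|x-x(\lambda)\|^2\qquad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
This is proved in Appendix A.
\end{proof}

Each DistCo and GenCo finds its own part of $x(\lambda)$. The TransCos find the
angle part $\theta(\lambda)$ by exchanging messages. Each keeps a private copy of
its angles, and the copies form a vector $\xi$ in
$C=\Theta^1\times\dots\times\Theta^T$. Let $V$ be the subspace in which all copies
of each angle agree. We identify $V$ with the space of angle profiles, so that
$\Theta=C\cap V$. Averaging the copies at each bus is the orthogonal projection
$\Pi$ onto $V$. Put $\Pi^\perp=I-\Pi$ and $F(\xi)=\sum_i\Psi^i(\xi^i,\lambda)$.
Algorithm 1 of \cite{MT} fixes $\rho>0$, starts from $y^0=z^0=0$, and iterates
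\begin{equation}\label{eq:admm}
\begin{gathered}
\xi^{k+1}=\operatorname*{arg\,max}_{\xi\in C}
\Big\{F(\xi)-(y^k)^\top(\xi-z^k)-\tfrac\rho2\|\xi-z^k\|^2\Big\},\\
z^{k+1}=\Pi\xi^{k+1},\qquad y^{k+1}=y^k+\rho\,\Pi^\perp\xi^{k+1}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:admm}
Let $\lambda$ be admissible.
\begin{enumerate}
\item[(a)] Both $\xi^k$ and $z^k$ converge to $\theta(\lambda)$.
\item[(b)] There is $\hat y\in V^\perp$ such that each $\theta^i(\lambda)$ maximizes
$\Psi^i(\theta^i,\lambda)-(\hat y^i)^\top\theta^i$ over $\Theta^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix B.
\end{proof}

The charges $\hat y^i_n$ sum to zero at each bus, so they vanish at unshared buses.
Hence the printed TransCo condition holds if only slack buses are shared. More
generally, it holds at $\theta(\lambda)$ whenever it holds at any profile in
$\Theta$, since that profile is then the joint maximizer.

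\subsection{Price Update}

As in the analysis of \cite{MT}, the exchange \eqref{eq:admm} is run to its limit.
The MO therefore receives $x^t=x(\lambda^t)$. With $h^t=h(x^t)$, it posts
\begin{equation}\label{eq:update}
\lambda^{t+1}=\lambda^t+\alpha_th^t,\qquad\text{where}\quad
\alpha_t>0,\quad\sum_t\alpha_t=\infty,\quad\sum_t\alpha_t^2<\infty .
\end{equation}
Prices rise where power is short. This is the descent on $\phi$ intended in
\cite[Sec.~V-B]{MT}, where $h^t$ is printed with the opposite sign.

\section{ANALYSIS}

\subsection{Convergence Properties of the Pricing Process}\label{sec:conv}

Let $\nu$ be any solution of (D), let $\phi^*=\phi(\nu)$, and let
$M=\max_X\|h\|$. Since
$(\nu-\lambda^t)^\top h^t=\Lb(x^t,\lambda^t)-\Lb(x^t,\nu)$ and
$\Lb(x^t,\lambda^t)=\phi(\lambda^t)$, we have
\begin{equation}\label{eq:key}
\boxed{\;(\nu-\lambda^t)^\top h^t
=\big[\phi(\lambda^t)-\phi^*\big]+\big[\phi(\nu)-\Lb(x^t,\nu)\big]\;}
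\end{equation}
and both brackets are nonnegative.

We use the first bracket for the prices. By \eqref{eq:update} and \eqref{eq:key},
\[
\|\lambda^{j+1}-\nu\|^2\le\|\lambda^j-\nu\|^2
-2\alpha_j\big[\phi(\lambda^j)-\phi^*\big]+M^2\alpha_j^2 .
\]
Summing over $r\le j<t$ gives
\begin{equation}\label{eq:sum}
\|\lambda^t-\nu\|^2+2\sum_{j=r}^{t-1}\alpha_j\big[\phi(\lambda^j)-\phi^*\big]
\le\|\lambda^r-\nu\|^2+M^2\sum_{j\ge r}\alpha_j^2 .
\end{equation}
With $r=0$, this bounds both the prices and the sum on the left. As
$\sum_j\alpha_j=\infty$, there is a subsequence along which
$\phi(\lambda^j)\to\phi^*$ and $\lambda^j$ tends to some $\lambda^*$. The function
$\phi$ is continuous, being a maximum of $M$-Lipschitz functions, so $\lambda^*$
solves (D). Now take $\nu=\lambda^*$ in \eqref{eq:sum} and let $r$ run through the
subsequence. The right side tends to zero, and therefore $\lambda^t\to\lambda^*$.

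\medskip
\noindent\emph{Remark.} With the printed sign, each step would change
$\|\lambda^t-\nu\|^2$ by
$2\alpha_t(\nu-\lambda^t)^\top h^t+\alpha_t^2\|h^t\|^2\ge0$. The prices could then
converge to a solution of (D) only by starting there.

\subsection{Duality Gap}

\begin{theorem}\label{thm:main}
Let Assumptions 1--5 hold and let (D) have a solution. Then the pricing process
converges to a competitive equilibrium $(x^*,\lambda^*)$. The allocation
$x^*=x(\lambda^*)$ is the unique global solution of (P), and
$J(x^*)=\phi(\lambda^*)$.
\end{theorem}

\begin{proof}
We have shown that $\lambda^t$ tends to a solution $\lambda^*$ of (D). It is
admissible by Assumption 4, so $x^*=x(\lambda^*)$ is defined.

\smallskip
\noindent\underline{\emph{Part (i): the market clears.}} We now use the second
bracket. By Lemma \ref{lem:growth} at $\lambda^*$ and \eqref{eq:key} with
$\nu=\lambda^*$,
\[
\mu\|x^t-x^*\|^2\le\phi(\lambda^*)-\Lb(x^t,\lambda^*)
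\le M\|\lambda^*-\lambda^t\|\longrightarrow0 .
\]
Thus $x^t\to x^*$ and $h^t\to h(x^*)$. If some $h_n(x^*)$ were nonzero, then
$\lambda_n^t=\lambda_n^0+\sum_{j<t}\alpha_jh_n^j$ would diverge, because
$\sum_j\alpha_j=\infty$. So $h(x^*)=0$. Since $x^*$ maximizes
$\Lb(\cdot,\lambda^*)$, the pair $(x^*,\lambda^*)$ is a competitive equilibrium.

\smallskip
\noindent\underline{\emph{Part (ii): welfare is maximal.}} Every $x\ne x^*$ that is
feasible for (P) satisfies
\[
J(x)=\Lb(x,\lambda^*)<\phi(\lambda^*)=\Lb(x^*,\lambda^*)=J(x^*).\qedhere
\]
\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:ex}

Two small markets justify the remaining repairs. They play no part in the proof. In
both, $B_{nm}=G_{nm}=1$, bus 1 is the slack bus, and all demand is inelastic. By
\eqref{eq:psi}, at admissible prices the surplus of a single line peaks at
\begin{equation}\label{eq:peak}
\theta_{nm}=\frac{\lambda_m-\lambda_n}{\lambda_n+\lambda_m}.
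\end{equation}

\noindent\emph{1) The TransCo condition must be joint.} Take a triangle with
$K_{nm}=1$ and $|\theta_{nm}|\le1$. TransCo 1 owns $\{1,2\}$ and TransCo 2 owns the
other two lines. Each bus has a generator with cost $p^2/4$ on $[0,10]$. Let
$\lambda^\circ=(1,2,3)$ and $s_n=2\lambda_n^\circ-f_n(\theta(\lambda^\circ))$. These
demands are nonnegative because the line limits give $f_n\le2$.

The response $x(\lambda^\circ)$ has outputs $(2,4,6)$ and clears the market. By the
argument of Part (ii), it is the only solution of (P). The generators choose these
outputs only at the prices $\lambda^\circ$. At those prices, \eqref{eq:peak} shows
that TransCo 1 alone would choose $\theta_2=-\frac13$, while TransCo 2 alone would
choose $\theta_3=-\frac12$ and $\theta_2=-\frac12+\frac15=-\frac3{10}$. Both choices
respect the limits, and they disagree. So no prices make the solution of (P) an
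equilibrium in the printed sense.

\medskip
\noindent\emph{2) Solvability of (D) does not follow from the other assumptions.}
Take one line with $K_{12}=2$ and $|\theta_{12}|\le2$. Bus 1 has a generator with
cost $p^2/2$ on $[0,10]$, and $s=(0,\frac12)$. Then
\[
h_1=\theta_{12}+\tfrac12\theta_{12}^2-p,\qquad h_2=\tfrac12(1-\theta_{12})^2 .
\]
The only feasible point has $\theta_{12}=1$ and $p=\frac32$, and no limit binds
there. The generator chooses this output only if $\lambda_1=\frac32$. The line's
surplus then has derivative $-2\lambda_1\ne0$ at $\theta_{12}=1$, so there is no
equilibrium.

Assumption 4 nevertheless holds if $\lambda^0=(1,2)$ and $\alpha_t\le1$. Indeed,
when $0<\lambda_1\le\frac32$ and $\lambda_2\ge2$, the response has $p=\lambda_1$ and
$0<\theta_{12}<1$, so \eqref{eq:update} preserves these inequalities. By Theorem
\ref{thm:main}, (D) has no solution.

\section{CONCLUSIONS}

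Convergence of the prices, convergence of the allocations and market clearing all
follow from identity \eqref{eq:key} and the update rule. Once the responses have
been computed, the network enters the proof only through Lemma \ref{lem:growth},
applied at the limiting price.

\section*{APPENDIX}

\subsection*{A. Proof of Lemma \ref{lem:growth}}

By \eqref{eq:psi}, the total TransCo surplus is a linear function minus
$\frac12q(\theta)$, where
\[
q(\theta)=\sum_{\{n,m\}\in\E}(\lambda_n+\lambda_m)G_{nm}\theta_{nm}^2\ \ge\ 0 .
\]
If $q(\theta)=0$, then $\theta$ is constant along paths. By Assumption 2, $q$ is
therefore positive definite on profiles that vanish at the slack buses. Together
with Assumption 3, this makes $\Lb(\cdot,\lambda)$ strongly concave on $X$. Thus,
for some $\mu>0$ and all $x,x'\in X$,
\[
2\Lb\big(\tfrac12(x+x'),\lambda\big)\ge
\Lb(x,\lambda)+\Lb(x',\lambda)+\mu\|x-x'\|^2 .
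\]
Let $x'$ be a maximizer, which exists by compactness. The left side is at most
$2\phi(\lambda)$, which gives the stated inequality and hence uniqueness.\qed

\subsection*{B. Proof of Lemma \ref{lem:admm}}

Extend $q$ to vectors of copies by evaluating each line in its owner's copy. Then
$q\ge0$ and $F$ is a linear function minus $\frac12q$. In particular $F$ is concave,
and the maximizer in \eqref{eq:admm} exists and is unique.

The multiplier rule for linear constraints \cite[Ch.~3]{Bertsekas} gives the
following. If a differentiable function $F$ attains its maximum over $C\cap V$ at
$\hat z$, where $C$ is a polyhedron and $V$ a subspace, then some
$\hat y\in V^\perp$ satisfies
\begin{equation}\label{eq:kkt}
\big(\nabla F(\hat z)-\hat y\big)^\top(\xi-\hat z)\le0\qquad\text{for all }\xi\in C .
\end{equation}
Apply this with $\hat z=\theta(\lambda)$. By concavity, $\hat z$ maximizes
$F(\xi)-\hat y^\top\xi$ over the product $C$, which is (b).

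For (a), divide $\lambda$, $y^k$ and $\hat y$ by $\rho$, so that we may take
$\rho=1$. Put
\[
a=\xi^{k+1}-\hat z,\qquad b=z^k-\xi^{k+1}+\hat y-y^k,\qquad
d_k=\|z^k-\hat z\|^2+\|y^k-\hat y\|^2 .
\]
Optimality of $\xi^{k+1}$ in \eqref{eq:admm} gives
$\big(\nabla F(\xi^{k+1})-\hat y+b\big)^\top a\ge0$. Subtracting \eqref{eq:kkt} at
$\xi=\xi^{k+1}$ yields
\[
b^\top a\ge\big(\nabla F(\hat z)-\nabla F(\xi^{k+1})\big)^\top a=q(a).
\]
Since $z^k,\hat z\in V$ and $y^k,\hat y\in V^\perp$, we have $\|a+b\|^2=d_k$,
$\Pi a=z^{k+1}-\hat z$ and $\Pi^\perp b=\hat y-y^{k+1}$. Therefore
\[
d_{k+1}+\|\Pi^\perp a\|^2\le\|a\|^2+\|b\|^2=d_k-2b^\top a\le d_k-2q(a).
\]
Summing over $k$ shows that $\|\Pi^\perp a\|^2+2q(a)\to0$. This quadratic form is
positive definite on vectors that vanish at the slack buses, as $a$ does: a zero of
the form lies in $V$, where Appendix A applies. Hence $\xi^k\to\hat z$, and
$z^k=\Pi\xi^k\to\hat z$.\qed

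\end{document}
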